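\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hyp}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}

\title{A Short Uniqueness Proof for Viscosity Solutions to\\ Hamilton-Jacobi-Bellman Equations with a Linear Point Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of J.~Zhou on optimal control problems with Lipschitz data, a distributed delay with $W^{1,2}$ kernel, and a point delay that enters linearly. The theorem identifies the value function as the unique viscosity solution of the Hamilton-Jacobi-Bellman (HJB) equation on bounded, right continuous histories. Uniqueness holds in the class of Zhou's comparison theorem: functions of linear growth that are $\frac12$-H\"older in time and Lipschitz in the present state and the primitive of the history, with linearly growing constants. We double the variables in $\R^d\times L^2$ and observe that the maximum points automatically have bounded variation. No variational principle, restriction to bounded domains or subdivision of the time interval is needed.
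\medskip

{\bf Key Words:} Hamilton-Jacobi-Bellman equations; Viscosity solutions; Comparison principle; Point delay; Bounded variation
\end{abstract}

{\bf AMS Subject Classification:} 34K35; 49L20; 49L25.

\section{Introduction}

Fix $T,\tau>0$. Let $\D$ be the space of bounded, right continuous functions $[-\tau,0]\to\R^d$ with the supremum norm, and let $H=L^2([-\tau,0];\R^d)$. Our subject is the controlled system
\begin{equation}\label{state}
\begin{cases}
\dot X^u(s)=F\big(s,X^u(s),(a,X^u_s)_H,u(s)\big)+b(s)X^u(s-\tau),& s\in[t,T],\\
X^u_t=x\in\D,
\end{cases}
\end{equation}
where $X^u_s(\theta)=X^u(s+\theta)$ for $\theta\in[-\tau,0]$. The control belongs to the set $\cU[t,T]$ of measurable maps from $[t,T]$ into a metric space $U$. The cost and the value function are
\begin{equation}\label{value}
J(t,x,u)=\int_t^Tq(\sigma,X^u(\sigma),u(\sigma))\,d\sigma+\phi(X^u(T)),\qquad
V(t,x)=\inf_{u\in\cU[t,T]}J(t,x,u).
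\end{equation}
Put $f(t,x,u)=F(t,x(0),(a,x)_H,u)+b(t)x(-\tau)$. The HJB equation on $[0,T]\times\D$ reads
\begin{equation}\label{hjb}
\begin{cases}
\partial_tV+\cS V+\displaystyle\inf_{u\in U}\big[\langle f(t,x,u)1_0,\nabla_xV\rangle+q(t,x(0),u)\big]=0,\\
V(T,x)=\phi(x(0)),
\end{cases}
\end{equation}
where $1_0$ is the indicator function of $\{0\}$ and $\cS$ is the derivative along the shift, defined in section 3.

Zhou \cite[Theorems 5.1 and 5.2]{Z} proved a comparison theorem for \eqref{hjb} in the class $\G$ given by the growth and continuity conditions \eqref{class} below. From it he deduced that $V$ is the unique viscosity solution. Our aim is a short, self-contained proof of both results, with the same notion of solution, in the same class, and under Hypotheses \ref{h1} and \ref{h2}. These are the hypotheses of \cite{Z} without the condition $a(-\tau)=0$. The class $\G$ is implicit in \cite[Theorem 5.2]{Z}, and Remark \ref{example} shows that uniqueness fails among all continuous functions.

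There are several approaches to such equations. Carlier and Tahraoui \cite{CT}, following Crandall and Lions \cite{CL}, double the variables in $\R^d\times L^2$ with a weak norm, in a class of weakly continuous functions. Theirs is the argument closest to ours, but it treats distributed delay only. Plaksin \cite{P} allows a point delay and works with piecewise continuous histories; his proof passes through a mean value inequality and minimax solutions. On continuous paths, one can produce maximum points by a Borwein-Preiss principle \cite{Z2}. One can also build compact sets into the definition of solution, as in \cite{Z1} and in the recent work of Gomoyunov \cite{G}, who constructs a special penalty functional for the supremum norm. The papers \cite{G,P,Z1,Z2} use other notions of solution and allow more general dependence on the past.

The obstacle to the Hilbert space argument is the term $x(-\tau)$. It has no meaning in $L^2$, where maxima exist by weak compactness, while in $\D$ that compactness is missing. In \cite{Z}, one-sided maxima are constructed by an iteration, the left maximization principle, among histories with values in a bounded set. The delayed terms are then compared by approximating the initial history by a Lipschitz one and working on successive short time intervals.

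We show that the Hilbert space argument works after all. Functions in $\G$ are locally Lipschitz in the uniform norm of the \emph{primitive} of the history. After the usual penalty $|x|_H^2$ is subtracted, the first order condition at a maximum point therefore says that the derivative of the history is a finite measure. So the maximum point lies in $\D$ (Lemma \ref{key}). This observation replaces the left maximization principle. We also measure the distance between present states in the coordinate
\[
x(0)+\int_{-\tau}^0b(t+\tau+\theta)x(\theta)\,d\theta ,
\]
whose derivative along trajectories contains no point delay. The delayed terms then never have to be compared, and one maximization covers all of $[0,T]$. This second step uses the linearity of the point delay.

Apart from Lemma \ref{key}, the tools are standard. The norm $|Bx|_H$ defined below and a time-weighted quadratic penalty are used in \cite{Z}, and our existence proof is the usual one, as given there. The coordinate above is the classical rewriting of a delay equation in neutral form, akin to Artstein's reduction \cite{A}. The limit of the doubling penalty is obtained as in \cite[Lemma 3.1]{CIL}. Lemma \ref{key} itself is related to an idea from parabolic boundary control, where Lipschitz continuity in a weak norm gives extra regularity to the gradients of touching functions; see, e.g., \cite{CaT}.

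Section 2 contains notation and estimates for \eqref{state}. Section 3 treats the dynamic programming principle (DPP) and the test functions. Section 4 gives the key lemma, the definition of viscosity solution and existence. Comparison and uniqueness are proved in section 5.

\section{Preliminary work}

Let $E=\R^d\times H$. For $x\in E$ we write $x(0)$ for the first component and, when no confusion can arise, $x$ for the second. The map $x\mapsto(x(0),x)$ identifies $\D$ with a dense subspace of $E$; right continuity places no restriction on the value at $0$. For $x\in E$ set
\[
\|x\|^2=|x(0)|^2+|x|_H^2,\qquad Bx(l)=\int_l^0x(\theta)\,d\theta\quad(-\tau\le l\le0),\qquad [x]=|x(0)|+|Bx|_\infty .
\]
The letter $C$ denotes constants that may change from line to line. We have $[x]\le C\|x\|$. By the Arzel\`a-Ascoli theorem, $B:H\to C([-\tau,0];\R^d)$ is compact, so
\begin{equation}\label{weak}
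x_n\rightharpoonup x\ \text{ in }E\quad\Longrightarrow\quad[x_n-x]\to0 .
\end{equation}
Since $|Bx(l)|^2=2\int_l^0Bx\cdot x\,d\theta$, we also have
\begin{equation}\label{B}
(Bx,x)_H=\tfrac12|Bx(-\tau)|^2,\qquad |Bx|_\infty^2\le2|Bx|_H|x|_H .
\end{equation}

\begin{hyp}\label{h1}
The map $F:[0,T]\times\R^{d}\times\R\times U\to\R^d$ is measurable, $a\in W^{1,2}([-\tau,0];\R^d)$, and $b:[0,T]\to\R^{d\times d}$ is Lipschitz. For some $L>0$ and all $t,s\in[0,T]$, $\xi,\eta\in\R^d\times\R$, $u\in U$,
\[
|F(t,\xi,u)|\le L(1+|\xi|),\qquad|F(t,\xi,u)-F(s,\eta,u)|\le L(|t-s|+|\xi-\eta|).
\]
\end{hyp}

Extend $b$ continuously to $\R$ by constants, and put
\[
\beta(t,x)=\int_{-\tau}^0b(t+\tau+\theta)x(\theta)\,d\theta .
\]
For a $W^{1,2}$ kernel $k$, integration by parts gives $\int_{-\tau}^0kx=k(-\tau)Bx(-\tau)+\int_{-\tau}^0k'Bx$. This and the Lipschitz continuity of $b$ give
\begin{equation}\label{parts}
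\begin{gathered}
|(a,x)_H|+|\beta(t,x)|\le C\big(|Bx(-\tau)|+|Bx|_H\big)\le C|Bx|_\infty,\\
|\beta(t,x)-\beta(s,x)|\le C|t-s|\,|x|_H .
\end{gathered}
\end{equation}
Because $2x(0)\cdot b(t)x(-\tau)\le|b(t)|^2|x(0)|^2+|x(-\tau)|^2$, there is a constant $C_0>0$ such that
\begin{equation}\label{energy}
2x(0)\cdot f(t,x,u)+|x(0)|^2-|x(-\tau)|^2\le C_0(1+\|x\|^2)\quad\text{on }[0,T]\times\D\times U.
\end{equation}
Finally, let $t\le s$ and let $Y:[t-\tau,s]\to\R^d$ be bounded and measurable. Writing each term as an integral over a moving window, for instance $\beta(s,Y_s)=\int_{s-\tau}^sb(\sigma+\tau)Y(\sigma)\,d\sigma$, we find
\begin{equation}\label{shift}
\begin{aligned}
|Y_s|_H^2-|Y_t|_H^2&=\int_t^s\big(|Y(\sigma)|^2-|Y(\sigma-\tau)|^2\big)\,d\sigma,\\
BY_s(l)-BY_t(l)&=\int_t^s\big(Y(\sigma)-Y(\sigma+l)\big)\,d\sigma,\\
\beta(s,Y_s)-\beta(t,Y_t)&=\int_t^s\big(b(\sigma+\tau)Y(\sigma)-b(\sigma)Y(\sigma-\tau)\big)\,d\sigma .
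\end{aligned}
\end{equation}

\begin{lemma}\label{est}
Under Hypothesis \ref{h1}, equation \eqref{state} has a unique solution that is absolutely continuous on $[t,T]$. If $X,\widetilde X$ start at time $t$ from $x,y\in\D$ with the same control, then for $s\in[t,T]$,
\[
\|X_s\|\le C(1+\|x\|),\qquad[X_s-x]\le C(1+\|x\|)(s-t)^{1/2},\qquad[X_s-\widetilde X_s]\le C[x-y],
\]
where $C$ depends only on $L,T,\tau,a,b$.
\end{lemma}

\begin{proof}
The map $f$ has linear growth and is Lipschitz in $x$ for the supremum norm, uniformly in $(t,u)$. Hence Picard iteration gives existence and uniqueness. By \eqref{shift} and \eqref{energy}, $\frac d{ds}\|X_s\|^2\le C_0(1+\|X_s\|^2)$ a.e., which yields the first estimate.

It follows that the norms of $X$ in $L^2(t-\tau,T)$ and of $\dot X$ in $L^2(t,T)$ are at most $C(1+\|x\|)$. The second estimate now follows from \eqref{shift} and the Cauchy-Schwarz inequality.

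For $Y=X-\widetilde X$ we have $|BY_s|_\infty\le[x-y]+\int_t^s|Y(\sigma)|\,d\sigma$. By \eqref{shift}, the point delay cancels in the derivative of $Y(s)+\beta(s,Y_s)$, and by \eqref{parts} this derivative is bounded by $C[Y_s]$. As $|\beta(s,Y_s)|\le C|BY_s|_\infty$, we obtain $[Y_s]\le C[x-y]+C\int_t^s[Y_\sigma]\,d\sigma$. Gronwall's inequality gives the third estimate.
\end{proof}

\section{The DPP and the test functions}

\begin{hyp}\label{h2}
The maps $q:[0,T]\times\R^d\times U\to\R$ and $\phi:\R^d\to\R$ are measurable, and for all $t,s\in[0,T]$, $\xi,\eta\in\R^d$, $u\in U$,
\begin{gather*}
|q(t,\xi,u)|+|\phi(\xi)|\le L(1+|\xi|),\\
|q(t,\xi,u)-q(s,\eta,u)|+|\phi(\xi)-\phi(\eta)|\le L|\xi-\eta|+\rho(|t-s|,|\xi|\vee|\eta|).
\end{gather*}
Here $\rho$ is a local modulus of continuity: it is nondecreasing in both variables and $\rho(0+,R)=0$ for every $R$.
\end{hyp}

Let $\G$ be the class of functions $W:[0,T]\times\D\to\R$ for which there is $\Lambda>0$ such that, for all $(t,x)$ and $(s,y)$,
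\begin{equation}\label{class}
\begin{gathered}
|W(t,x)|\le\Lambda(1+\|x\|),\\
|W(t,x)-W(s,y)|\le\Lambda(1+\|x\|+\|y\|)\big(|t-s|^{1/2}+[x-y]\big).
\end{gathered}
\end{equation}
Up to the value of $\Lambda$, these are conditions (5.1) and (5.2) of \cite{Z}.

\begin{theorem}\label{dppthm}
Under Hypotheses \ref{h1} and \ref{h2}, $V\in\G$. Moreover, for $0\le t\le s\le T$ and $x\in\D$,
\begin{equation}\label{dpp}
V(t,x)=\inf_{u\in\cU[t,T]}\Big\{\int_t^sq(\sigma,X^u(\sigma),u(\sigma))\,d\sigma+V(s,X^u_s)\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
Lemma \ref{est} gives $|V(t,x)|\le C(1+\|x\|)$ and $|V(t,x)-V(t,y)|\le C[x-y]$. By uniqueness of trajectories, $J(t,x,u)=\int_t^sq\,d\sigma+J(s,X_s^u,u)$. The restrictions of $u$ to $[t,s)$ and $[s,T]$ can be chosen independently, and minimizing first over the latter gives \eqref{dpp}. Finally, \eqref{dpp} and Lemma \ref{est} imply
\[
|V(t,x)-V(s,x)|\le C(1+\|x\|)(s-t)+C\sup_u\,[X^u_s-x]\le C(1+\|x\|)(s-t)^{1/2}.\qedhere
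\]
\end{proof}

For $x\in\D$ and $h\ge0$ let $\widehat x_h(\theta)=x((\theta+h)\wedge0)$. Then $\widehat x_h\to x$ in $E$ as $h\downarrow0$. As in \cite{Z}, the class $\Phi$ of test functions consists of the restrictions to $[0,T]\times\D$ of those $\varphi\in C^1([0,T]\times E)$ for which
\[
\cS\varphi(t,x)=\lim_{h\downarrow0}\frac{\varphi(t,\widehat x_h)-\varphi(t,x)}h
\]
exists at every $(t,x)\in[0,T]\times\D$. Let $\nabla_0$ be the derivative in the component $x(0)$. Since $1_0$ vanishes a.e., $\langle\xi1_0,\nabla_x\varphi\rangle=\nabla_0\varphi\cdot\xi$ for $\xi\in\R^d$. Thus the left side of the differential equation in \eqref{hjb}, evaluated at $\varphi$, is
\[
\mathcal H\varphi(t,x):=\inf_{u\in U}\big\{\cL^u\varphi(t,x)+q(t,x(0),u)\big\},\qquad
\cL^u\varphi:=\partial_t\varphi+\cS\varphi+\nabla_0\varphi\cdot f(t,x,u).
\]
We define $\cS$ and $\cL^u$ in the same way for maps with values in a Hilbert space. Both obey the chain rule under composition with $C^1$ functions.

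\begin{lemma}\label{chain}
Assume Hypotheses \ref{h1} and \ref{h2}. For $\varphi\in\Phi$ and $(t,x)\in[0,T)\times\D$, as $h\downarrow0$,
\[
I_h(\varphi):=\inf_{u\in\cU[t,T]}\Big\{\int_t^{t+h}q(\sigma,X^u(\sigma),u(\sigma))\,d\sigma+\varphi(t+h,X^u_{t+h})-\varphi(t,x)\Big\}=h\,\mathcal H\varphi(t,x)+o(h).
\]
\end{lemma}

\begin{proof}
All estimates below are uniform in the control. Since $x$ is bounded, $X^u$ is Lipschitz on $[t,T]$. Hence $X^u_{t+h}-\widehat x_h$ is $O(h)$ on $[-h,0]$ and vanishes elsewhere, so its $H$-norm is $O(h^{3/2})$. Hypothesis \ref{h1} and the right continuity of $x$ at $-\tau$ give
\[
X^u(t+h)-x(0)=\int_t^{t+h}f(t,x,u(\sigma))\,d\sigma+o(h).
\]
As $\varphi\in C^1([0,T]\times E)$,
\[
\varphi(t+h,X^u_{t+h})-\varphi(t,\widehat x_h)=h\,\partial_t\varphi(t,x)+\nabla_0\varphi(t,x)\cdot(X^u(t+h)-x(0))+o(h).
\]
Also $\varphi(t,\widehat x_h)-\varphi(t,x)=h\,\cS\varphi(t,x)+o(h)$. The expression in braces is therefore
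\[
\int_t^{t+h}\big(\cL^{u(\sigma)}\varphi(t,x)+q(t,x(0),u(\sigma))\big)\,d\sigma+o(h),
\]
and the infimum of this integral is $h\,\mathcal H\varphi(t,x)$.
\end{proof}

The test functions for the comparison theorem are built from
\[
Z(t,x)=\big(t,\ x(0)+\beta(t,x),\ Bx\big)\in\R\times\R^d\times H,\qquad g(t,x)=e^{(C_0+1)(T-t)}(1+\|x\|^2).
\]
We write $|\cdot|$ and $(\cdot,\cdot)$ for the Hilbert norm and inner product of $\R\times\R^d\times H$. By \eqref{parts},
\begin{equation}\label{Zlip}
|Z(t,x)-Z(s,y)|\le C\big((1+\|y\|)|t-s|+[x-y]\big).
\end{equation}

\begin{lemma}\label{test}
Under Hypothesis \ref{h1}, $Z$ and $g$ are $C^1$ on $[0,T]\times E$, and $\cS Z$ and $\cS g$ exist on $[0,T]\times\D$. There, for every $u\in U$,
\[
\cL^uZ(t,x)=\big(1,\ F(t,x(0),(a,x)_H,u)+b(t+\tau)x(0),\ x(0)-x(\cdot)\big),\qquad\cL^ug(t,x)\le-1 .
\]
\end{lemma}

\begin{proof}
Since $b'\in L^2(\R)$ and translations are continuous in $L^2$, the map $t\mapsto b(t+\tau+\cdot)$ is $C^1$ from $\R$ into $L^2(-\tau,0)$. So $\beta$ is $C^1$ on $\R\times H$, and $Z$ is $C^1$. Clearly $g$ is $C^1$.

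Apply \eqref{shift} with $s=t+h$ and $Y(\sigma)=x((\sigma-t)\wedge0)$, so that $Y_t=x$ and $Y_s=\widehat x_h$. Divide by $h$ and let $h\downarrow0$. Right continuity of $x$ gives
\[
\cS|x|_H^2=|x(0)|^2-|x(-\tau)|^2,\quad\cS(Bx)=x(0)-x(\cdot),\quad(\partial_t+\cS)\beta=b(t+\tau)x(0)-b(t)x(-\tau).
\]
The second limit holds in $H$ by bounded convergence. For the third we used $\beta(t+h,\widehat x_h)-\beta(t,\widehat x_h)=h\,\partial_t\beta(t,x)+o(h)$. The formula for $\cL^uZ$ follows, and \eqref{energy} gives $\cL^ug\le-(C_0+1)g+C_0g\le-1$.
\end{proof}

\section{Viscosity solutions: Existence theorem}

We begin with the lemma that links maximization in $E$ to the equation on $\D$.

\begin{lemma}[Regularity of maximum points]\label{key}
Let $\gamma:E\to\R$ and $c>0$, and let $\gamma-c\|\cdot\|^2$ attain its maximum at $\bar x\in E$. Suppose that $|\gamma(x)-\gamma(\bar x)|\le K[x-\bar x]$ for some $K$ and all $x$ in a neighborhood of $\bar x$ in $E$. Then $\bar x\in\D$.
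\end{lemma}

\begin{proof}
Let $\psi\in C_c^\infty((-\tau,0);\R^d)$ and $e=(0,\psi')\in E$, so that $[e]=|\psi|_\infty$. For small $r>0$, maximality gives
\[
c\big(\|\bar x\|^2-\|\bar x-re\|^2\big)\le\gamma(\bar x)-\gamma(\bar x-re)\le Kr|\psi|_\infty .
\]
Divide by $r$, let $r\downarrow0$, and do the same for $-\psi$. We obtain
\[
2c\,|(\bar x,\psi')_H|\le K|\psi|_\infty .
\]
By the Riesz representation theorem, the distributional derivative of the $H$-component of $\bar x$ is a finite $\R^d$-valued measure $\mu$ on $(-\tau,0)$. That component therefore agrees a.e.\ with $\theta\mapsto\xi+\mu((-\tau,\theta])$ for some $\xi\in\R^d$. This function is bounded and right continuous on $[-\tau,0)$. Giving it the value $\bar x(0)$ at $0$ produces an element of $\D$ that represents $\bar x$.
\end{proof}

For a bounded open set $Q\subset\R^d$, let $\D_{\bar Q}$ consist of the elements of $\D$ with values in $\bar Q$. For $x\in\D_{\bar Q}$, the set of continuations of $(t,x)$ is
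\[
\cA_Q(t,x)=\big\{(s,y)\in[t,T]\times\D_{\bar Q}:\ y(\theta)=x(\theta+s-t)\text{ whenever }-\tau\le\theta<t-s\big\}.
\]
Its elements are the concatenations written $(t,x)\otimes(s,y)$ in \cite{Z}. The following is thus \cite[Definition 4.2]{Z}.

\begin{definition}\label{def}
Let $W\in C([0,T]\times\D)$. Below, $\varphi$ ranges over $\Phi$, $Q$ over the bounded open subsets of $\R^d$, and $(t,x)$ over the points of $[0,T)\times\D_{\bar Q}$ with $x(0)\in Q$.
\begin{itemize}
\item[(i)] $W$ is a \emph{viscosity subsolution} of \eqref{hjb} if $W(T,y)\le\phi(y(0))$ for all $y\in\D$, and $\mathcal H\varphi(t,x)\ge0$ whenever $(t,x)$ maximizes $W-\varphi$ over $\cA_Q(t,x)$.
\item[(ii)] $W$ is a \emph{viscosity supersolution} of \eqref{hjb} if $W(T,y)\ge\phi(y(0))$ for all $y\in\D$, and $\mathcal H(-\varphi)(t,x)\le0$ whenever $(t,x)$ minimizes $W+\varphi$ over $\cA_Q(t,x)$.
\end{itemize}
A \emph{viscosity solution} is a function with both properties.
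\end{definition}

\begin{remark}\label{global}
These inequalities hold in particular at a global maximum, respectively minimum, point $(t,x)$ over $[0,T]\times\D$ with $t<T$. Take for $Q$ an open ball containing the range of $x$.
\end{remark}

\begin{theorem}\label{exist}
Under Hypotheses \ref{h1} and \ref{h2}, $V$ is a viscosity solution of \eqref{hjb}.
\end{theorem}

\begin{proof}
The function $V$ is continuous by Theorem \ref{dppthm}, and $V(T,x)=\phi(x(0))$. Let $\varphi,Q,t,x$ be as in Definition \ref{def}. The trajectories are Lipschitz on $[t,T]$ uniformly in $u$, and $x(0)\in Q$. Hence, for small $h>0$, we have $(t+h,X^u_{t+h})\in\cA_Q(t,x)$ for all controls.

In the notation of Lemma \ref{chain}, \eqref{dpp} says that $I_h(V)=0$. At a maximum of $V-\varphi$ we therefore have $I_h(\varphi)\ge I_h(V)=0$. At a minimum of $V+\varphi$ we have $I_h(-\varphi)\le I_h(V)=0$. Divide by $h$ and apply Lemma \ref{chain}.
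\end{proof}

\section{Viscosity solutions: Uniqueness theorem}

We come to the two main results.

\begin{theorem}\label{comp}
Assume Hypotheses \ref{h1} and \ref{h2}. If $W_1\in\G$ is a viscosity subsolution and $W_2\in\G$ is a viscosity supersolution of \eqref{hjb}, then $W_1\le W_2$ on $[0,T]\times\D$.
\end{theorem}

\begin{theorem}\label{main}
Under Hypotheses \ref{h1} and \ref{h2}, the value function $V$ is the unique viscosity solution of \eqref{hjb} in $\G$.
\end{theorem}

\begin{proof}
By Theorems \ref{dppthm} and \ref{exist}, $V$ is a viscosity solution in $\G$. Theorem \ref{comp}, applied in both orders, shows that there is no other.
\end{proof}

\begin{proof}[Proof of Theorem \ref{comp}]
\emph{Step 1. The auxiliary function has a maximum point with histories in $\D$.}

By \eqref{class} and the density of $\D$ in $E$, the functions $W_1,W_2$ extend continuously to $[0,T]\times E$. The extensions satisfy \eqref{class} and $W_1(T,\cdot)\le W_2(T,\cdot)$.

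Suppose that $W_1>W_2$ at some point $(t_0,x_0)$. Fix $\varepsilon>0$ such that $m:=(W_1-W_2-2\varepsilon g)(t_0,x_0)>0$. For $\alpha>0$ define on $([0,T]\times E)^2$
\[
\Psi_\alpha(t,x,s,y)=W_1(t,x)-W_2(s,y)-\frac\alpha2|Z(t,x)-Z(s,y)|^2-\varepsilon g(t,x)-\varepsilon g(s,y).
\]
Then $M_\alpha:=\sup\Psi_\alpha\ge m$. Since $W_1,W_2$ grow linearly and $g(t,x)\ge\|x\|^2$, there is $R$ independent of $\alpha$ such that $\|x\|,\|y\|\le R$ wherever $\Psi_\alpha\ge0$. By \eqref{weak}, \eqref{class}, \eqref{Zlip} and the weak lower semicontinuity of the norm, $\Psi_\alpha$ is weakly sequentially upper semicontinuous. It therefore attains its maximum at a point $(\bar t,\bar x,\bar s,\bar y)$, which depends on $\alpha$.

By \eqref{class} and \eqref{Zlip}, the function
\[
\gamma(x)=W_1(\bar t,x)-\frac\alpha2|Z(\bar t,x)-Z(\bar s,\bar y)|^2
\]
is Lipschitz for $[\,\cdot\,]$ on bounded subsets of $E$. Lemma \ref{key}, with $c=\varepsilon e^{(C_0+1)(T-\bar t)}$, gives $\bar x\in\D$. In the same way, $\bar y\in\D$.

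\medskip
\emph{Step 2. Behavior as $\alpha\to\infty$.}

Put $\Delta=Z(\bar t,\bar x)-Z(\bar s,\bar y)$ and $w=\bar x-\bar y$. From now on $C$ may depend on $R$ and $\Lambda$, but not on $\alpha$ or $u$. The numbers $M_\alpha$ decrease to a finite limit, and $M_{\alpha/2}\ge M_\alpha+\frac\alpha4|\Delta|^2$. Hence
\begin{equation}\label{pen}
\alpha|\Delta|^2\to0 .
\end{equation}
The components of $\Delta$ are $\bar t-\bar s$, $\ w(0)+\beta(\bar t,w)+\beta(\bar t,\bar y)-\beta(\bar s,\bar y)$ and $Bw$. So \eqref{parts} gives
\begin{equation}\label{close}
|\bar t-\bar s|+|w(0)|+|(a,w)_H|\le C\big(|\Delta|+|Bw(-\tau)|\big).
\end{equation}
By \eqref{B}, $|Bw|_\infty^2\le4R|\Delta|\to0$. Thus $|\bar t-\bar s|\to0$ and $[w]\to0$. If $\bar t=T$ or $\bar s=T$, then \eqref{class} and $W_1(T,\bar x)\le W_2(T,\bar x)$ yield
\[
m\le W_1(\bar t,\bar x)-W_2(\bar s,\bar y)\le C\big(|\bar t-\bar s|^{1/2}+[w]\big).
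\]
Consequently $\bar t,\bar s<T$ for all large $\alpha$.

\medskip
\emph{Step 3. The contradiction.}

By Lemma \ref{test}, the functions
\[
\varphi_1=\frac\alpha2|Z-Z(\bar s,\bar y)|^2+\varepsilon g,\qquad\varphi_2=\frac\alpha2|Z-Z(\bar t,\bar x)|^2+\varepsilon g
\]
belong to $\Phi$. Moreover, $W_1-\varphi_1$ has a global maximum at $(\bar t,\bar x)$, and $W_2+\varphi_2$ has a global minimum at $(\bar s,\bar y)$. For large $\alpha$, Remark \ref{global} and $\cL^ug\le-1$ give
\begin{align*}
\inf_{u\in U}\big\{\alpha(\Delta,\cL^uZ(\bar t,\bar x))+q(\bar t,\bar x(0),u)\big\}&\ge\varepsilon,\\
\inf_{u\in U}\big\{\alpha(\Delta,\cL^uZ(\bar s,\bar y))+q(\bar s,\bar y(0),u)\big\}&\le-\varepsilon .
\end{align*}
For every $u\in U$, the formula for $\cL^uZ$, followed by \eqref{close}, \eqref{B} and Young's inequality, gives
\begin{align*}
\big(\Delta,\cL^uZ(\bar t,\bar x)-\cL^uZ(\bar s,\bar y)\big)
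&\le C|\Delta|\big(|\bar t-\bar s|+|w(0)|+|(a,w)_H|\big)-(Bw,w)_H\\
&\le C|\Delta|\big(|\Delta|+|Bw(-\tau)|\big)-\tfrac12|Bw(-\tau)|^2\ \le\ C|\Delta|^2 .
\end{align*}
Subtracting the two infima, we conclude that
\[
2\varepsilon\le C\alpha|\Delta|^2+L|w(0)|+\rho(|\bar t-\bar s|,R).
\]
By Step 2 the right side tends to $0$ as $\alpha\to\infty$. This is a contradiction.
\end{proof}

\begin{remark}
The proof uses the viscosity inequalities only at global extrema. Theorems \ref{comp} and \ref{main} therefore remain true for the ordinary definition, in which $\cA_Q(t,x)$ is replaced by $[0,T]\times\D$.
\end{remark}

\begin{remark}\label{example}
Theorem \ref{main} becomes false if $\G$ is replaced by $C([0,T]\times\D)$. Take $d=1$ and let $F,a,b,q,\phi$ vanish, so that $V=0$. Split the positive integers into infinite sets $N_1,N_2,\dots$, put $\theta_k=-\tau/k$, and define
\[
\ell_n(x)=\limsup_{k\to\infty,\ k\in N_n}x(\theta_k),\qquad
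\kappa(x)=\sup_{n\ge1}\Big(1-\frac1n\Big)\Big(\ell_n(x)-\limsup_{j\to\infty}\ell_j(x)\Big).
\]
The function $\kappa$ is nonnegative and Lipschitz on $\D$. For any $h\in(0,\tau)$ it depends only on the restriction of $x$ to $[-h,0)$, and it vanishes if that restriction is constant.

Let $Q$ be a nonempty bounded open set of diameter $\delta$. On $\D_{\bar Q}$ we have $\kappa<\delta$, because every term of the supremum is less than $\delta$ and the terms have upper limit $0$. The step function equal to $\max\bar Q$ on $[\theta_k,\theta_{k+1})$ for $k\in N_n$, and to $\min\bar Q$ elsewhere, has $\kappa=(1-1/n)\delta$. So $\kappa$ has no maximum on $\D_{\bar Q}$.

Now let $W(t,x)=(T-t)\arctan\kappa(x)$. Given $t<T$ and $x\in\D_{\bar Q}$, choose $y\in\D_{\bar Q}$ with $\kappa(y)>\kappa(x)$. Let $x^h$ equal $y$ on $[-h,0)$ and $\widehat x_h$ elsewhere. As $h\downarrow0$, the points $(t+h,x^h)\in\cA_Q(t,x)$ tend to $(t,x)$ in $\R\times E$, while $\lim W(t+h,x^h)>W(t,x)$. Thus $(t,x)$ never maximizes $W-\varphi$ over $\cA_Q(t,x)$, and $W$ is a subsolution.

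If $(t,x)$ minimizes $W+\varphi$ over $\cA_Q(t,x)$, then $W\ge0$ and $W(t+h,\widehat x_h)=0$ give $\varphi(t,x)\le\varphi(t+h,\widehat x_h)$. Hence $\mathcal H(-\varphi)=-\partial_t\varphi-\cS\varphi\le0$ at $(t,x)$. So $W$ is a bounded viscosity solution, Lipschitz for the supremum norm, and different from $V$.
\end{remark}

\end{document}
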